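# Bayesian Kernel Classification under Misspecification: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grünwald [2006] showed that Bayesian classification can be inconsistent when the model wrongly assumes a constant noise rate. We study the same likelihood when the classifier is the sign of a Gaussian process, and ask which kernels are safe. We consider stationary kernels on the torus with strictly positive spectrum, and all distributions P\* with a design density and Bayes risk below 1/2. The answer depends on one spectral ratio α(t), as t ↓ 0.

The posterior is consistent for all such P\* if and only if α(t) → ∞. If α(t) → 0, the posterior is inconsistent for every heteroskedastic P\*. Yet the predictive distribution then converges to P\* itself, in Kullback-Leibler risk averaged over sample sizes. For radially nonincreasing spectra these are the only two ways to classify well: the averaged risk of the Bayesian classifier tends to the Bayes risk for all such P\* if and only if α(t) tends to 0 or to ∞.

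## 1 Introduction

In the example of Grünwald [2006], the posterior abandons an optimal classifier for square waves of ever higher frequency. At the same time, the predictive distribution achieves a better log score than any element of the model. The model is motivated there by kernel machines, but the square waves and their prior are made for the purpose.

This suggests a question. Suppose that we use a kernel machine with its usual Gaussian prior. For which kernels does the posterior find the best approximation to the truth? And when it does not, how much better than the model can the predictive distribution become?

We answer both questions for stationary kernels on the torus. Section 2 describes the model and three notions of consistency. Section 3 introduces the priors, the ratio α(t), and one family of distributions that supplies all our counterexamples. Section 4 states the results, and Section 5 compares them with earlier work. The proofs are in the Appendix.

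## 2 General Setting: Classification with a Constant Noise Rate

**Classification Models** Let X take values in the torus 𝕋 = ℝ^d/ℤ^d and let Y ∈ {0,1}. We write |A| for Lebesgue measure and ‖·‖ for the L² norm on 𝕋. A function f defines the classifier c_f(x) = 1{f(x) ≥ 0}. The model consists of the conditional distributions

$$p_{f,\theta}(y\mid x)=\begin{cases}1-\theta& \text{if } y=c_f(x),\\ \theta&\text{otherwise,}\end{cases}\qquad 0<\theta<\tfrac12 .$$

Put ℓ(u,θ) = −u log θ − (1−u) log(1−θ), with natural logarithms. Then H(u) = ℓ(u,u) is the binary entropy. If R̂(c) is the error rate of c on a sample of size m, the likelihood is exp{−mℓ(R̂(c_f),θ)}. This is likelihood (3) of [Grünwald 2006].

**Underlying Distributions** The data (X_i,Y_i) are i.i.d. according to P\*, with marginal P_X and regression function η(x) = P\*(Y=1 | X=x). The risk R(c) = P\*(c(X) ≠ Y) is minimized by c\* = 1{η ≥ 1/2}, and μ = R(c\*) is the Bayes risk.

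Let 𝒫 be the set of all P\* for which P_X has a Lebesgue density and μ < 1/2. No smoothness is assumed. We call P\* *heteroskedastic* if min(η, 1−η) is not P_X-almost surely constant.

The conditional Kullback-Leibler (KL) divergence is

$$D(p^*\|p_{f,\theta})=\ell(R(c_f),\theta)-H(Y\mid X).$$

The best approximations to P\* therefore have both R(c_f) and θ close to μ.

**Three Kinds of Consistency** Let Π_m be the posterior after m observations, p̄_m the predictive distribution, and ĉ_m(x) = 1{p̄_m(1|x) ≥ 1/2} the Bayesian classifier. We say that, at P\*:

- the *posterior is consistent* if, for every ε > 0, almost surely Π_m(R(c_f) ≤ μ+ε, |θ−μ| ≤ ε) → 1;
- the *predictive distribution is consistent on average* if m⁻¹ Σ_{i<m} E D(p\*‖p̄_i) → 0;
- the *classifier is consistent on average* if m⁻¹ Σ_{i<m} E R(ĉ_i) → μ.

The second notion asks for convergence to the truth, although the model is wrong. It implies the third, since Pinsker's inequality gives R(ĉ_i) − μ ≤ (2D(p\*‖p̄_i))^{1/2}.

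## 3 Specific Setting: Gaussian Priors, 'hard' and 'easy' Regions

**The Prior Π** The noise rate θ has any prior with full support on (0,1/2). Independently, f is a centred stationary Gaussian process with covariance

$$\sum_{k\in\mathbb Z^d}\lambda(k)\cos\bigl(2\pi k\cdot(x-x')\bigr),\qquad \lambda(k)=\lambda(-k)>0,\quad \sum_k\lambda(k)<\infty .$$

These assumptions hold throughout, and the prior does not depend on m. We call the kernel *radial* if λ(k) is a nonincreasing function of the Euclidean norm of k.

List the eigenvalues λ(k) as λ₁ ≥ λ₂ ≥ …, and let e₁, e₂, … be the corresponding real Fourier basis. For radial kernels we list them in order of increasing |k|. Then f = Σ_j √λ_j ξ_j e_j with independent standard normal ξ_j, and we fix a jointly measurable version of this series. Let f_n be the sum of its first n terms.

**The Ratio α(t)** For t > 0, define

$$G(t)=\sum_j\log_+\frac{\lambda_j}{t},\qquad N(t)=\sum_j\min\Bigl(1,\frac{\lambda_j}{t}\Bigr),\qquad \alpha(t)=\frac{G(t)}{N(t)} .$$

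Also let M(t) = #{j : λ_j > t}. All limits in t are as t ↓ 0.

To interpret α(t), suppose that we lower every eigenvalue above t to t. This costs G(t)/2 in log prior probability. The resulting process behaves like independent noise at a number of random points proportional to N(t). So α(t) measures the price, per point, of being able to memorize labels.

Here are four examples.

1. If λ_{2j}/λ_j → 0, then N = O(M) and G/M → ∞, so α(t) → ∞. This covers the periodized squared exponential kernel.
2. If λ_j ∼ cj^{−1−a} with a > 0, then G ∼ (1+a)M and N ∼ (1+1/a)M, so α(t) → a. For the periodized Matérn kernel of smoothness ν, we have a = 2ν/d.
3. If λ_j ≍ 1/(j log^β j) with β > 1, then G ≍ M and N ≍ M log M, so α(t) → 0.
4. Let r_i = 2^{2^i}. Put λ(k) = 1 for |k| ≤ r₀, and λ(k) = r_{i+1}^{−i} for r_i < |k| ≤ r_{i+1}. This kernel is radial and has infinitely differentiable sample paths. Along t = r_{i+1}^{−i}/2 we have N ∼ M and G ∼ M log 2, so α(t) tends neither to 0 nor to ∞.

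**The Distributions P\*_γ** We adapt the hard and easy examples of Grünwald and Langford [2007]. Let A be the half of 𝕋 on which the first coordinate lies in [0,1/2).

- With probability γ the example is hard: X is uniform on A, and Y = 1 with probability 3/4.
- Otherwise it is easy: X is uniform on the other half, and Y = 0.

Here c\* = 1_A and μ = γ/4. The design density is bounded away from zero and infinity, and the noise rate never exceeds 1/4.

## 4 Results

**The Posterior** Our first result identifies the kernels for which misspecification never misleads the posterior.

**Theorem 1.** *The posterior is consistent at every P\* ∈ 𝒫 if and only if α(t) → ∞. More precisely:*

*(a) If α(t) → ∞, then at every P\* ∈ 𝒫 the posterior is consistent and R(ĉ_m) → μ almost surely.*

*(b) If liminf α(t) < ∞, then for every sufficiently small γ > 0 there is b > 0 such that, P\*_γ-almost surely,*

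$$\Pi_m\bigl(R(c_f)\ge\mu+b\bigr)\to1$$

*along a deterministic infinite set of sample sizes. If limsup α(t) < ∞, this holds along all sample sizes.*

By Example 1, the squared exponential kernel is safe, even when c\* is merely measurable. By Example 4, infinite differentiability is not enough.

**KL-divergence** At the other end of the scale, the predictive distribution recovers everything that the model leaves out.

**Theorem 2.** *Suppose that α(t) → 0. Then the predictive distribution, and hence the classifier, is consistent on average at every P\* ∈ 𝒫. The posterior is inconsistent at every heteroskedastic P\* ∈ 𝒫.*

Thus one fixed prior on homoskedastic distributions learns arbitrary heteroskedastic noise. The variation in the noise level is expressed by disagreement among the classifiers in the posterior.

**Classification Loss** Theorems 1 and 2 give two different reasons why the Bayesian classifier may succeed. For radial kernels there is no third.

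**Theorem 3.** *Suppose that the kernel is radial and that α(t) tends neither to 0 nor to ∞. Then for every sufficiently small γ > 0, under P\*_γ,*

$$\limsup_{m\to\infty}\frac1m\sum_{i<m}E\,R(\hat c_i)>\mu .$$

**Corollary 4.** *For radial kernels, the following table shows which kinds of consistency hold at every P\* ∈ 𝒫.*

| | Posterior | Predictive (on average) | Classifier (on average) |
|---|---|---|---|
| α(t) → ∞ | yes | no | yes |
| α(t) → 0 | no | yes | yes |
| otherwise | no | no | no |

## 5 Relevance and Related Work

**Theoretical Interest** The closest earlier work is [Grünwald 2006; Grünwald and Langford 2007]. From it we take the likelihood, the hard and easy examples, and the link between inconsistency and an unexpectedly good log score. Zhu and Srebro [2025] and Zhu, Ohannessian and Srebro [2026] compute the worst limiting error of related MDL and PAC-Bayes rules, the latter allowing continuous priors. Their worst case ranges over priors as well as distributions. We instead fix a kernel and decide whether it can be defeated.

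Kleijn and van der Vaart [2006] and Shalizi [2009] give sufficient conditions for concentration under misspecification. The proof of Theorem 1(a) follows the familiar scheme, used by Shalizi, of uniform convergence on a sieve whose complement has very small prior mass. The work lies in finding such a sieve. A small change in f can change its sign almost everywhere, so approximation in norm does not suffice. This difficulty does not arise for the smooth link functions of Ghosal and Roy [2006] and van der Vaart and van Zanten [2008].

Theorem 2 uses the accumulated KL risk of Barron [1998]. It also uses the fact that a threshold applied after adding white noise gives the probit model [Opper and Winther 2000]. Our kernels contain no white noise, but when α(t) → 0 the prior can imitate it at negligible cost. Manoj and Srebro [2023] observe a related effect: the shortest interpolating program, averaged over samples, approximates a computable η.

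The quantities G and N are variants of the information gain [Seeger, Kakade and Foster 2008] and the effective dimension [Zhang 2005].

**Practical Relevance** A Gaussian process with a threshold and a labelling error rate is an established method for robust classification [Opper and Winther 2000; Kim and Ghahramani 2006]. Corollary 4 shows that its robustness is not monotone in the smoothness of the kernel. Rakhlin and Zhai [2019] prove inconsistency for a kernel method that is required to interpolate. Here the model is free to attribute errors to noise, and it is Bayes' rule that chooses to fit them.

Our results are asymptotic, and the constants in Theorems 1(b) and 3 are small. We do not know whether Theorem 2 holds without averaging over sample sizes, or whether Theorem 3 holds for all non-radial kernels.

## Appendix: Proofs

We say that the posterior *concentrates* on a sequence of events if their posterior probabilities tend to one almost surely, along the sample sizes under consideration. Let Z_m denote the marginal likelihood.

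### A.1 Preliminaries

Restricting θ to (2/5,1/2) shows that Z_m ≥ e^{−m} for all large m, whatever the data. Hence Π_m ≤ e^m Π.

Call events concerning f and the sample *negligible* if, for large m, their probability is at most e^{−2m} when f is drawn from the prior independently of the sample. Their expected posterior probabilities are then summable, so the posterior concentrates on their complements.

**Lemma 5.** *Let P\* ∈ 𝒫 and ε > 0.*

*(a) For all sufficiently small δ > 0, |E| ≤ δ implies P_X(E) ≤ ε. Moreover, for sets E depending measurably on f and m only, the event that |E| ≤ δ and E contains more than εm of the X_i is negligible.*

*(b) There is κ > 0 such that the following holds with n = ⌊κm⌋. Fix a Borel set B ⊂ 𝕋×{0,1}. Almost surely, for all large m and all g ∈ span(1, e₁, …, e_n), the empirical frequencies of B∩{g ≥ 0} and B∩{g < 0} are within ε of their probabilities.*

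*Proof.* Part (a) follows from absolute continuity and the bound P(Bin(m,p) > εm) ≤ 2^m p^{εm}.

Each of the two classes in (b) has VC dimension at most v = n+1. The Vapnik-Chervonenkis inequality [Devroye, Györfi and Lugosi 1996, Chapters 12–13] bounds the probability of a deviation above ε by 8(em/v)^v e^{−mε²/32}. This is summable in m if κ is small. ∎

Let f^t be the stationary Gaussian process with eigenvalues min(λ_j,t). Its variance at every point is s² = tN(t), which tends to zero with t. Its correlation function r_t satisfies

$$\int r_t^2=s^{-4}\sum_j\min(\lambda_j,t)^2\le 1/N(t).\tag{1}$$

Since (1−x/2)^{−1/2} ≤ e^{x/2} on [0,1], we have E exp(‖f^t‖²/(4t)) ≤ e^{N(t)/2}. Therefore

$$P\bigl(\|f^t\|^2>6u\,tN(t)\bigr)\le e^{-uN(t)}\qquad(u\ge1).\tag{2}$$

The function N is continuous and strictly decreasing, and it maps (0,∞) onto itself. Define t_y by N(t_y) = y. Since N(λ_j) > j, we have λ_j < t_j.

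### A.2 Proof of Theorem 1(a)

The main step is to show that low frequencies determine the sign of f, outside an event of superexponentially small probability.

**Lemma 6.** *If α(t) → ∞, then for every δ ∈ (0,1),*

$$\frac1n\log\Pi\bigl(|\{c_f\ne c_{f_n}\}|>\delta\bigr)\to-\infty .$$

*Proof.* Fix u ≥ 1 and put τ² = 12unt_n/δ. All eigenvalues beyond the nth are below t_n. By (2), outside an event of probability e^{−un}, the set {|f−f_n| > τ} has measure at most δ/2. Wherever c_f ≠ c_{f_n} we have |f| ≤ |f−f_n|. So it remains to bound the probability that E_f = {|f| ≤ τ} has measure above δ/2.

Let b = ⌈8/δ⌉. We claim that, for any x₁, …, x_{j−1},

$$\operatorname{Var}\bigl(f(x)\mid f(x_1),\dots,f(x_{j-1})\bigr)\ge bj\,t_{bj}/2\tag{3}$$

for all x outside a set of measure δ/4.

To see this, put t = t_{bj}. The process f is the sum of f^t and an independent process, so it suffices to prove (3) for f^t. For any unit-variance linear functional ζ of f^t, Parseval's identity gives ∫Cov(f^t(x),ζ)² dx ≤ t. Hence the variance explained by j−1 observations integrates over x to at most jt. The unconditional variance is bjt at every x. Markov's inequality bounds the measure of the exceptional set by 2/b ≤ δ/4, as claimed.

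Let J = ⌊n/b⌋. Call (x₁, …, x_J) *good* if (3) holds with x = x_j for every j ≤ J. If |E_f| > δ/2, the good tuples in E_f^J have measure at least (δ/4)^J.

A normal variable of variance σ² lies in [−τ,τ] with probability at most τ/σ. We apply this successively along each good tuple and use Fubini's theorem:

$$\Pi(|E_f|>\delta/2)\le\prod_{j\le J}\Bigl(\frac{48u}{\delta^2}\,\frac nj\,\frac{t_n}{t_{bj}}\Bigr)^{1/2}\le\Bigl(\frac{48eu}{\delta^2}\Bigr)^{n/2}\prod_{j\le J}\Bigl(\frac{t_n}{t_{bj}}\Bigr)^{1/2}.$$

For j ≤ J we have t_{bj} ≥ max(λ_{bj}, t_n), and for j > J we have λ_{bj} < t_n. Therefore, for large n,

$$\sum_{j\le J}\log\frac{t_{bj}}{t_n}\ge\sum_{j\ge1}\log_+\frac{\lambda_{bj}}{t_n}\ge\frac{G(t_n)}b-\log_+\frac{\lambda_1}{t_n}\ge\frac{n\,\alpha(t_n)}{2b}.$$

The last step uses log(1/t) = o(G(t)), which holds because infinitely many eigenvalues are positive. Since α(t_n) → ∞ and u is arbitrary, the lemma follows. ∎

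Now fix ε > 0 and take δ and n = ⌊κm⌋ from Lemma 5. By Lemma 6, the event |{c_f ≠ c_{f_n}}| > δ is negligible. Comparing c_f with c_{f_n} by means of Lemma 5 shows that the posterior concentrates on

$$|\hat R(c_f)-R(c_f)|\le4\varepsilon.\tag{4}$$

The prior on f has full support in L², so it charges every neighbourhood of 2c\*−1. It therefore charges a set on which θ is bounded away from zero and ℓ(R(c_f),θ) ≤ H(μ)+ε/2. Jensen's inequality on this set, together with the strong law, gives liminf m⁻¹ log Z_m ≥ −H(μ)−ε/2 almost surely.

The posterior thus concentrates on ℓ(R̂(c_f),θ) ≤ H(μ)+ε. By (4), it concentrates on the event that (R̂(c_f),θ) belongs to

$$\{(u,\theta)\in[0,1]\times[0,\tfrac12]:\ u\ge\mu-4\varepsilon,\ \ \ell(u,\theta)\le H(\mu)+\varepsilon\}.$$

These sets are compact. As ε ↓ 0 they decrease to the single point (μ,μ). Indeed, for u ≥ μ we have ℓ(u,θ) ≥ ℓ(μ,θ) ≥ H(μ), and since μ < 1/2, equality throughout forces u = θ = μ. Together with (4), this proves that the posterior is consistent.

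Finally, let θ̄_m be the posterior mean of θ. If ĉ_m(x) ≠ c\*(x), then Π_m(c_f(x) ≠ c\*(x)) ≥ 1/2 − θ̄_m. Integrating against |2η−1| dP_X gives

$$R(\hat c_m)-\mu\le\frac{\int(R(c_f)-\mu)\,d\Pi_m}{1/2-\bar\theta_m}\to0 .\qquad∎$$

### A.3 The Cost of Memorizing

**Lemma 7.** *Let P\* ∈ 𝒫 and q ∈ (0,1/4). Let A be any Borel set on which the design density is at most B. Along an infinite set of sample sizes, let t = t(m) → 0 satisfy*

$$E[2\eta(X)(1-\eta(X));\,X\notin A]+2P_X(A)\Bigl(\frac{mB}{N(t)}\Bigr)^{1/3}\le\frac q2 .\tag{5}$$

*Then the bound*

$$-\log Z_m\le G(t)/2+m\bigl(H(Y\mid X)+q\log(1/q)+5q\bigr)$$

*holds in expectation for all large m in that set. It also holds almost surely for all large m in that set.*

*Proof.* Let Φ be the standard normal distribution function. Choose a trigonometric polynomial h with E|Φ(h(X))−η(X)| ≤ q/2. This is possible by truncating Φ⁻¹(η) and approximating in measure.

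*Change of prior.* Let Q be the law of sh + f^t. For small t, it differs from the prior only in the coordinates with λ_j > t. In such a coordinate the density ratio is at most

$$(\lambda_j/t)^{1/2}\exp\bigl\{s^2\langle h,e_j\rangle^2/(2(\lambda_j-t))\bigr\}.$$

Since h is a fixed polynomial and s → 0, it follows that dQ/dΠ ≤ 2e^{G(t)/2} for small t.

*A coupling.* Draw X₁, …, X_m and, independently, f = sh + f^t. Put U_i = f^t(X_i)/s and I = {i : X_i ∈ A}. Let Σ be the correlation matrix of U_I given the design. It is almost surely invertible, because the X_i are distinct and the spectrum is positive.

Put g_I = Σ^{−1/2}U_I, and let g_i be fresh independent standard normals for i ∉ I. Define

$$Y_i=1\{g_i+\Phi^{-1}(\eta(X_i))\ge0\}.$$

Given the design, all the g_i are independent standard normals. So the pairs (X_i,Y_i) are an i.i.d. sample from P\*.

*The training error.* By (1), and since |√x−1| ≤ |x−1|,

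$$E\sum_{i\in I}(U_i-g_i)^2=E\operatorname{tr}(\Sigma^{1/2}-\mathrm{Id})^2\le E\operatorname{tr}(\Sigma-\mathrm{Id})^2\le\frac{m^2P_X(A)B}{N(t)}.$$

Condition on the design, and write Δ_i = |Φ(h(X_i))−η(X_i)|.

- For i ∈ I, compare both c_f(X_i) and Y_i with 1{h(X_i)+g_i ≥ 0}. For any σ > 0, the probability that c_f(X_i) ≠ Y_i is at most Δ_i + σ + E(U_i−g_i)²/σ².
- For i ∉ I, the variables c_f(X_i) and Y_i are independent. They differ with probability at most Δ_i + 2η(X_i)(1−η(X_i)).

Taking σ = (mB/N(t))^{1/3} and using (5), we obtain E R̂(c_f) ≤ q under the coupling.

*The marginal likelihood.* Put F_m = −log ∫ q^{mR̂(c_f)} dΠ. We use the variational inequality −log ∫e^{−ψ}dQ ≤ KL(Q′‖Q) + ∫ψ dQ′, where Q′ is the conditional law of f given the sample.

The expectation of KL(Q′‖Q) is the mutual information between f and the labels, given the design. This is at most mH(Y|X). Hence

$$E F_m\le\log2+G(t)/2+mH(Y\mid X)+mq\log(1/q).$$

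Restricting θ to [q,2q] gives −log Z_m ≤ F_m + 4qm + O(1), which proves the bound in expectation.

Changing one observation changes F_m by at most log(1/q). By McDiarmid's inequality, P(F_m > EF_m + qm/2) is exponentially small in m. The almost sure bound follows from the Borel-Cantelli lemma. ∎

### A.4 Proof of Theorem 2

Fix q ∈ (0,1/4). Apply Lemma 7 on the set where the design density is at most B, with t = t_{Λm}. Condition (5) holds if first B and then Λ is chosen large enough. Moreover, G(t) = Λmα(t) = o(m). Since q is arbitrary, the chain rule gives

$$\sum_{i<m}E\,D(p^*\|\bar p_i)=E[-\log Z_m]-mH(Y\mid X)=o(m).$$

For the second assertion, we show that for any kernel, *the posterior and the predictive distribution cannot both be consistent at a heteroskedastic P\* ∈ 𝒫*.

Suppose that both are consistent at P\*. Posterior consistency implies that p̄_m(c\*(x)|x) → 1−μ in P_X-measure on {η ≠ 1/2}, almost surely. Consistency of the predictive distribution and Pinsker's inequality then force min(η,1−η) = μ almost everywhere on that set. But min(η,1−η) has mean μ < 1/2, so P_X(η = 1/2) = 0. Thus P\* is not heteroskedastic. ∎

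### A.5 Proof of Theorem 1(b)

Let 𝒯 be a set of levels t, accumulating at zero, on which α(t) ≤ K for some constant K. Fix any ζ ∈ (0, 2⁻²⁰]. Let 𝒲 be the set of sample sizes m for which some t = t(m) ∈ 𝒯 satisfies

$$\zeta N(t)\le\gamma m\le2\zeta N(t).\tag{6}$$

Then 𝒲 contains all integers in [y,2y] for arbitrarily large y. If limsup α(t) < ∞, we may let 𝒯 contain all small t, and then 𝒲 contains all large m.

Apply Lemma 7 to P\*_γ, with A the hard half, B = 2γ and q = γ/16. Condition (5) follows from (6). Also G(t) ≤ Kγm/ζ and H(Y|X) ≤ γ. So, almost surely for large m ∈ 𝒲,

$$-\frac1m\log Z_m\le\frac{\gamma}{16}\log\frac1\gamma+C\gamma,$$

where C depends only on K and ζ. For small γ the right side is strictly less than H(γ/8), and H(γ/8) < 1/10. The posterior therefore concentrates on ℓ(R̂(c_f),θ) < H(γ/8).

Now ℓ(u,θ) ≥ H(γ/8) whenever u ≥ γ/8, and ℓ(u,θ) ≥ θ always. Hence, along 𝒲, the posterior concentrates on

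$$\hat R(c_f)<\gamma/8,\qquad\theta<1/10 .\tag{7}$$

On the other hand, R̂(c\*) → γ/4. Apply Lemma 5(a) with ε = γ/16 and E = {c_f ≠ c\*}. In view of (7), the posterior concentrates on |E| > δ. On that event R(c_f) − μ ≥ γδ. ∎

### A.6 Proof of Theorem 3

We first find levels at which a fixed share of N(t) comes from eigenvalues above t.

**Lemma 8.** *If α(t) tends neither to 0 nor to ∞, there are K, c > 0 such that α(t) ≤ K and M(t) ≥ cN(t) for arbitrarily small t.*

*Proof.* Choose a ∈ (0,∞) with liminf α ≤ a ≤ limsup α. As functions of u = log(1/t), G and N are locally Lipschitz, with G′ = M and N′ = N−M almost everywhere. Hence

$$\alpha'=(1+\alpha)M/N-\alpha .$$

Take K = 2a and c = a/(4+8a). If the conclusion failed, then for large u we would have α′ ≤ −a/4 whenever α ∈ [a/2,2a]. Since α is below 2a at arbitrarily large u, it would eventually remain at or below a/2. This contradicts limsup α ≥ a. ∎

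Let 𝒯 be the set of these levels. Since the kernel is radial, for small t ∈ 𝒯 the set {k : λ(k) > t} is a lattice ball {|k| ≤ ρ}. Let D be the number of lattice points with |k| ≤ ρ/2. Then D ≥ c′N(t), where c′ depends only on c and d.

Use the construction of Section A.5 with ζ = min(2⁻²⁰, c′/80) and any sufficiently small γ, so that the posterior concentrates on (7). From now on m ∈ 𝒲, t = t(m) and s² = tN(t). Constants may depend on γ but not on m. Note that

$$m\asymp N(t)\asymp M(t)\asymp D\asymp\rho^d .$$

Partition 𝕋 into w^d equal half-open cubes, called cells. Here w is even and w ≍ m^{1/d}, with a sufficiently large constant. The hard half A is a union of cells. Let C(x) be the cell containing x.

We will show that a bounded number of zero labels in a single cell can overturn the prediction there.

**Step 1: f is not far above zero on many hard cells.** Apply Lemma 5 with ε = γ/400, taking δ ≤ 1/1000 and n = ⌊κm⌋. Since n log(λ_n/t) ≤ G(t) = O(n), we have λ_n = O(t). So the eigenvalues of f−f_n are at most a constant times those of f^t.

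By (2), there is a constant L such that, outside a negligible event, the set Ω = {|f−f_n| > Ls} has measure at most δ. Outside another negligible event, Ω contains at most εm sample points.

The fraction of observations with X_i ∈ A and Y_i = 0 tends to γ/4. By (7), the fraction that also have f(X_i) < 0 is eventually at least γ/8 − ε. Outside Ω, these observations have f_n(X_i) < Ls. Lemma 5(b) now gives

$$P^*(X\in A,\ Y=0,\ f_n(X)<Ls)\ge\gamma/8-3\varepsilon .$$

Equivalently, {f_n < Ls} covers at least a fraction 0.47 of A.

Let x be uniform on A and let x′ be uniform on C(x). On each axis-parallel circle, the trigonometric polynomial f_n − Ls either vanishes identically or has O(n^{1/d}) zeros. Moving from x to x′ one coordinate at a time gives

$$P\bigl(f_n(x)<Ls\le f_n(x')\bigr)=O(n^{1/d}/w)\le1/500 .$$

Also P(x′ ∈ Ω) ≤ 1/500. Hence P(f_n(x) < Ls, f(x′) ≥ 2Ls) ≤ 0.004.

Call a cell *low* if f < 2Ls on at least 9/10 of it. By Markov's inequality, low cells cover at least a fraction 0.47 − 0.04 of A. Thus the posterior concentrates on the event that low cells cover at least 2/5 of A.

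**Step 2: a low cell can be made negative at bounded cost.** Let V be the space of real trigonometric polynomials with frequencies |k| ≤ ρ/2 that vanish at every X_i with Y_i = 1. Let P_V(x,y) be the kernel of the orthogonal projection onto V. Then P_V(x,x) ≤ D.

Almost surely, for large m, at most γm labels equal 1. Hence

$$\int(D-P_V(x,x))\,dx=D-\dim V\le\gamma m\le D/40 .$$

It follows that P_V(x,x) ≥ D/2 on at least 9/10 of A. Call such points x *free*.

Put v_x(y) = P_V(x,y)/D and φ_x = 33Ls·v_x². We have |v_x| ≤ 1 and ∫v_x² ≤ 1/D. The function φ_x has three properties.

(i) It is nonnegative and vanishes at every sample point labelled 1. So replacing f by f−φ_x does not decrease the likelihood.

(ii) If x is free, then φ_x > 2Ls on C(x). Indeed, Bernstein's inequality bounds each partial derivative of v_x by πρ. Thus v_x ≥ 1/2 − πdρ/w ≥ 1/4 on C(x).

(iii) Its frequencies satisfy |k| ≤ ρ, and all of these have eigenvalues above t. Therefore

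$$a_x:=\sum_{j\le M(t)}\frac{\langle\varphi_x,e_j\rangle^2}{\lambda_j}\le\frac{(33L)^2N(t)}{D}=O(1).$$

Let ψ = Σ_{j≤M(t)} ξ_j e_j/√λ_j and W_x = ⟨φ_x,ψ⟩. A shift of finitely many Gaussian coordinates gives, for any nonnegative Ψ,

$$\int\Psi(f,\theta)\,d\Pi=\int\Psi(f-\varphi_x,\theta)\,e^{W_x-a_x/2}\,d\Pi .\tag{8}$$

Outside a negligible event, Σ_{j≤M(t)} ξ_j² = O(m), and so ‖ψ‖² = O(m/t). The kernel v_x(y)² is symmetric and nonnegative, with row integrals at most 1/D. By Schur's test its operator norm is at most 1/D. Consequently

$$\int W_x^2\,dx\le(33Ls)^2D^{-2}\|\psi\|^2=O(1).$$

So, for some constant C₁, we have W_x ≥ −C₁ on at least 9/10 of A.

Together with Step 1 and (7), this shows that the posterior concentrates on the following event: θ < 1/10, and for at least 1/5 of the points x ∈ A, the point x is free, C(x) is low and W_x ≥ −C₁.

Let E_x be the event that θ < 1/10 and f < 0 on at least 9/10 of C(x). Apply (8) with Ψ equal to the likelihood times the indicator of E_x. By (i)–(iii), for free x,

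$$\Pi_m(E_x)\ge e^{-C_1-a_x/2}\,\Pi_m\bigl(\theta<1/10,\ C(x)\text{ is low},\ W_x\ge-C_1\bigr).$$

Averaging over the sample and over x uniform on A, we obtain a constant c₁ > 0 such that

$$E\,\Pi_m(E_x)\ge c_1\quad\text{for all large }m\in\mathcal W.\tag{9}$$

**Step 3: a few zero labels overturn the prediction.** Choose an integer J with c₁(0.81)^J ≥ 2^{1−J}. Draw x uniformly from A, and then draw x₁, …, x_J independently and uniformly from C(x).

Let T be the predictive probability, given the sample, that all J points have label 0. On E_x, the average of p_{f,θ}(0|·) over C(x) is at least 0.81. So (9) gives ET ≥ 2^{1−J}. Since T ≤ 1, we have T > 2^{−J} with probability at least 2^{−J}.

Now T is the product of J successive predictive probabilities, so on this event one of them exceeds 1/2. Hence there is j < J for which the following has probability at least 2^{−J}/J: after (x₁,0), …, (x_j,0) are added to the sample, the Bayesian classifier predicts 0 at x_{j+1}.

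It remains to compare the enlarged sample with an ordinary one, by the insertion argument familiar from point processes. The test point x_{j+1} is uniform on A. Condition on it, call its cell C, and put

$$p=P^*(X\in C,\,Y=0)=\gamma/(2w^d)\asymp1/m .$$

After a random permutation, which does not affect the classifier, the enlarged sample has density

$$\binom{n_C}{j}\Big/\Bigl[\binom{m+j}{j}p^j\Bigr]\le\Bigl(\frac{n_C}{mp}\Bigr)^j$$

with respect to an i.i.d. sample of size m+j. Here n_C counts the observations in C×{0}.

Under i.i.d. sampling, n_C is binomial with bounded mean, so this density has bounded second moment. By the Cauchy-Schwarz inequality, ĉ_{m+j} predicts 0 at a uniform point of A with probability at least some constant c₂ > 0.

Since c\* = 1 and 2η−1 = 1/2 on A, we conclude that

$$\sum_{j<J}\bigl(E\,R(\hat c_{m+j})-\mu\bigr)\ge\gamma c_2/2\quad\text{for all large }m\in\mathcal W.$$

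All excess risks are nonnegative, and 𝒲 contains the integers of arbitrarily distant intervals [y,2y]. Summing over such an interval proves the theorem. ∎

### A.7 Proof of Corollary 4

The posterior column is Theorem 1. The other positive entries are Theorems 1(a) and 2.

If α(t) → ∞, the posterior is consistent at the heteroskedastic distribution P\*_γ. By Section A.4, the predictive distribution is then not consistent on average there.

In the last row, the classifier fails by Theorem 3, and therefore so does the predictive distribution. ∎
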